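# A Linear-Size Mixed-Integer Characterization of the SSD-Efficient Frontier with Logarithmically Many Binary Variables per Asset

Claude

*Autonomous unpublished manuscript*

Consider a market with $N$ risky assets, $S>N$ states, and a portfolio polytope defined by $M$ inequalities. Longarela (2016) describes its second-order stochastic dominance (SSD)-efficient set by linear constraints with $S(S+1)+M$ binary variables. We give an exact description with at most $(N+1)\log_2[S(S+M)/(N+1)]+8(N+1)$ binary variables and $O(N(S+M))$ nonzero coefficients. We also prove worst-case lower bounds. For $S\ge 5N$ and $N+3\le M\le S$, our number of binary variables is optimal up to a factor that tends to one as $N\to\infty$, even among convex formulations of unlimited size with general integer variables. For real data with $N\ge4$ and $M\ge N+3$, our number of coefficients is optimal among linear formulations up to a constant factor.

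*Keywords*: stochastic dominance; mixed-integer linear programming; portfolio theory; formulation size

## 1. Introduction

The portfolios that some risk-averse investor finds optimal need not form a convex set. Dybvig and Ross (1982) showed this by studying the first-order conditions of utility maximization. Later work made it possible to test the SSD efficiency of a given portfolio (Post 2003, Kuosmanen 2004, Kopa and Post 2015) and to optimize over the portfolios that dominate a benchmark (Dentcheva and Ruszczyński 2006).

Optimizing over the efficient set itself requires a description of all of its points. Longarela (2016, Theorem 5) supplies one, and we know of no smaller one in the literature. He ranks the states with one binary variable for each ordered pair, which leads to $S(S+1)+M$ binary variables and a number of constraints quadratic in $S$. The number of states is usually a sample size, so it tends to be the largest parameter of the problem.

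This paper shows that the ranking does not have to be encoded. For $S>N$, Theorem 5 describes the efficient set with a system whose size is linear in that of the data and which has at most
$$(N+1)\log\frac{S(S+M)}{N+1}+8(N+1)$$
binary variables. (All logarithms are to base two.) Unequal probabilities and ties are allowed. With ten risky assets, 1,000 states, and no short sales, the count falls from 1,001,013 to 250.

Little further reduction is possible in the worst case. For $N\ge2$ and $S\ge5N$, Theorem 8 gives a long-only market for which every mixed-integer convex formulation needs at least
$$N\log(S^2/N)-N\log\log S-14N-4\log S$$
integer variables. Thus, for $S\ge5N$ and $N+3\le M\le S$, the worst-case requirement is $(1+o(1))N\log(S^2/N)$ as $N\to\infty$. Proposition 9 gives the corresponding bound on size.

One could obtain $O(N\log(S+M))$ binary variables by listing all the polyhedral pieces of the efficient set, but that list can be exponentially long in $N$. We let the binary variables choose $2(N+1)$ equations that identify a *reference portfolio*. A linear identity then forces continuous variables to recover all the ordinal information that is needed.

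Several ingredients are borrowed: the ramp utilities of Russell and Seo (1989), logarithmic encodings of disjunctions (see Vielma and Nemhauser 2011), the Elias–Fano code for sorted lists (Elias 1974), and the linearization of products of Glover (1975). Our use of multipliers to make a bilinear expression linear follows a device from nonconvex quadratic programming (Giannessi and Tomasin 1973). The lower bounds apply the midpoint lemma of Lubin et al. (2022) and the algebraic independence argument of Fiorini et al. (2012) to markets constructed here.

## 2. A Compact Characterization of SSD Efficiency

There are $N\ge1$ risky assets and a risk-free asset with gross return $x_0>0$. Put $K\equiv N+1$ and assume $S\ge K$. State $s$ has probability $p_s>0$ and return vector $x_s\in\Re_+^K$, which includes the risk-free coordinate. Let $p_*\equiv\min_s p_s$. The admissible portfolios form a nonempty bounded polytope
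$$W\equiv\{w\in\Re^K: Aw\le b\},$$
where $A$ has rows $a_1^T,\dots,a_M^T$.

A portfolio is efficient when it solves
$$\max_{w\in W}\sum_s p_s u(x_s^Tw)\tag{1}$$
for a nondecreasing concave $u$. To exclude trivial choices of $u$, the marginal utilities $m_s$ in the first-order conditions must not all vanish. We take these normalized conditions as our definition.

**Definition 1.** A portfolio $w\in W$ belongs to $W_{SSD}$ if there are $m\in\Re_+^S$ and $\mu\in\Re_+^M$ with
$$\sum_s p_sm_sx_s=A^T\mu,\qquad \sum_s p_sm_s=1,\tag{2}$$
$$\mu^T(b-Aw)=0,\tag{3}$$
$$x_s^Tw<x_{s'}^Tw\ \Longrightarrow\ m_s\ge m_{s'}.\tag{4}$$

These are the conditions of Longarela (2016, Lemma 2), with the normalization rescaled and the equation for the risk-free asset written out. The antimonotonicity condition (4) has the direction imposed by his constraints (16) and (17). By linear programming duality, a suitable $\mu$ exists for a normalized $m$ exactly when $w$ maximizes $\sum_s p_sm_sx_s^Tw$ over $W$.

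We reach the main theorem through three lemmas. Throughout, $k$ ranges over $1,\dots,K$ and $s$ over $1,\dots,S$. The first lemma is a standard use of Carathéodory's theorem. It says that sums of $K$ ramp utilities $\gamma_k\min\{\,\cdot-\tau_k,0\}$ suffice.

**Lemma 2.** *A portfolio $w\in W$ is in $W_{SSD}$ if and only if there are $\mu\ge0$ and numbers $\gamma_k,\tau_k,m_{ks}$ satisfying (2), (3), and*
$$m_s=\sum_k m_{ks},\qquad 0\le m_{ks}\le\gamma_k,\tag{5}$$
$$m_{ks}=\gamma_k\ \text{ if } x_s^Tw<\tau_k,\qquad m_{ks}=0\ \text{ if } x_s^Tw>\tau_k.\tag{6}$$
*One may further require $\gamma_k\le1/p_*$ and $\tau_k=x_{i_k}^Tw$ for states $i_1\le\dots\le i_K$.*

*Proof.* Suppose (5) and (6) hold and $x_s^Tw<x_{s'}^Tw$. For each $k$, either $x_s^Tw<\tau_k$ or $x_{s'}^Tw>\tau_k$. In both cases $m_{ks}\ge m_{ks'}$, so (4) follows.

Conversely, let $m$ satisfy Definition 1. It is a nonnegative combination of the indicators of its nonempty level sets $T=\{s:m_s\ge c\}$, $c>0$. Hence $\sum_sp_sm_sx_s$ lies in the cone generated by the vectors $\sum_{s\in T}p_sx_s\in\Re^K$. By Carathéodory's theorem, it is a combination of $K$ of them, corresponding to sets $T_1,\dots,T_K$, with coefficients $\gamma_k\ge0$.

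Set $m_{ks}=\gamma_k$ on $T_k$ and zero elsewhere, and redefine $m$ by (5). The first equation of (2) is preserved. Its risk-free coordinate shows that the normalization is preserved too, whence $\gamma_k\le1/p_*$. Let $i_k$ be a state with the largest portfolio return in $T_k$. By (4), no state outside $T_k$ has a smaller return than $i_k$, which gives (6). Finally, relabel the sets so that the $i_k$ are sorted. □

The *size* of a system is its total number of variables, constraints, and nonzero coefficients. A mixed-binary linear system *selects* an index, or a list of indices, if the feasible values of certain designated variables are exactly the zero-one indicators of the allowed choices.

**Lemma 3.** *(a) An index in $\{1,\dots,P\}$ can be selected with $\lceil\log P\rceil$ binary variables and size $O(P)$.*

*(b) If $P\ge K$, a list $1\le i_1\le\dots\le i_K\le P$ can be selected with at most $K\log(P/K)+2K$ binary variables and size $O(KP)$.*

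*Proof.* Take a layered directed graph with a single source, in which each node has at most one outgoing arc labeled 0 and at most one labeled 1. Send a nonnegative unit flow to the last layer. In each layer, equate the total flow on the arcs labeled 1 to a binary variable. If the whole unit reaches one node, it must leave by one arc. By induction, the feasible flows are exactly the paths. A binary tree, with zero flow at surplus leaves, proves (a).

For (b), write $\log(P/K)=c+f$, with $c$ an integer and $0\le f<1$. Divide the indices into $G=\lceil P/2^c\rceil$ consecutive blocks of length at most $2^c$. Apply the flow construction to the grid from $(0,1)$ to $(K,G)$, with arcs $(k-1,g)\to(k,g)$ labeled 1 and arcs that increase $g$ by one labeled 0. This selects a nondecreasing list of $K$ blocks with $K+G-1$ binary variables.

For each $k$ and $g$, feed a flow equal to that on $(k-1,g)\to(k,g)$ into a binary tree of depth $c$ for block $g$. For fixed $k$, only one tree receives flow, so the $G$ trees can share $c$ binary variables. The leaf flows are the indicators of $i_k$, and the conditions $i_k\le i_{k+1}$ are linear in them. The size is $O(KP)$. Since $G-1<K2^f\le K(1+f)$, the number of binary variables is
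$$Kc+K+G-1\le K(c+f)+2K.\qquad\square$$

It remains to express (3) and (6) linearly. Introduce a reference portfolio $v\in W$, reference thresholds $t_k$, and continuous variables $\alpha_{ks},\beta_{ks},y_{ks}$. For a constant $H>0$, impose
$$x_s^Tv-t_k=\alpha_{ks}-\beta_{ks},\qquad \alpha_{ks},\beta_{ks}\ge0,\qquad 0\le y_{ks}\le1,\tag{7}$$
$$-H\beta_{ks}\le x_s^Tw-\tau_k\le H\alpha_{ks},\qquad b-Aw\le H(b-Av),\tag{8}$$
$$m_{ks}\le Hy_{ks},\qquad \gamma_k-m_{ks}\le H(1-y_{ks}).\tag{9}$$
These constraints will imply (3) and (6) once the following sum of nonnegative terms vanishes:
$$\Gamma\equiv\sum_{k,s}\big[y_{ks}\alpha_{ks}+(1-y_{ks})\beta_{ks}\big]+\mu^T(b-Av).\tag{10}$$

Although $\Gamma$ is bilinear, it can be evaluated through equations that identify $(v,t)$. Define affine functions $\phi_i(v)=c_i^Tv+d_i$, $i=1,\dots,S+M$, by
$$\phi_s(v)=x_s^Tv,\qquad \phi_{S+j}(v)=b_j-a_j^Tv,$$
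and put $t_0\equiv0$. A *code* is a list of triples $(i_\ell,k_\ell,\sigma_\ell)$, $\ell=1,\dots,2K$, of the following form.

- For the first $K$ triples, $1\le i_1\le\dots\le i_K\le S$, $k_\ell=\ell$, and $\sigma_\ell=0$.
- For the last $K$ triples, $1\le i_{K+1}\le\dots\le i_{2K}\le S+M$, $k_\ell\in\{0,\dots,K\}$, and $\sigma_\ell\in\{-1,0,1\}$.

Given a code and a constant $\epsilon>0$, introduce $\lambda\in\Re^{2K}$ and require
$$\phi_{i_\ell}(v)-t_{k_\ell}=\epsilon\sigma_\ell,\qquad \ell=1,\dots,2K,\tag{11}$$
$$\sum_\ell\lambda_\ell c_{i_\ell}=\sum_{k,s}y_{ks}x_s-A^T\mu,\qquad \sum_{\ell:\,k_\ell=k}\lambda_\ell=\sum_sy_{ks}\quad(k=1,\dots,K),\tag{12}$$
$$\sum_{k,s}\beta_{ks}+b^T\mu+\sum_\ell\lambda_\ell(\epsilon\sigma_\ell-d_{i_\ell})=0,\tag{13}$$
$$|\lambda_\ell|\le H,\qquad |t_k|\le H,\qquad |\phi_i(v)|\le H\qquad\text{for all }\ell,k,i.\tag{14}$$

**Lemma 4.** *There are $\epsilon,H>0$, depending only on the data, with the following property. A portfolio $w\in W$ is in $W_{SSD}$ if and only if, for some code, the system (2), (5), (7)–(9), (11)–(14) has a solution with $v\in W$ and $\mu\ge0$. The "if" part holds for all $\epsilon,H>0$.*

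*Proof.* Take a solution. Using (7), (12), and (11) in turn,
$$\begin{aligned}\Gamma&=\sum_{k,s}\beta_{ks}+b^T\mu+\Big(\sum_{k,s}y_{ks}x_s-A^T\mu\Big)^Tv-\sum_kt_k\sum_sy_{ks}\\&=\sum_{k,s}\beta_{ks}+b^T\mu+\sum_\ell\lambda_\ell\big(c_{i_\ell}^Tv-t_{k_\ell}\big)\\&=\sum_{k,s}\beta_{ks}+b^T\mu+\sum_\ell\lambda_\ell(\epsilon\sigma_\ell-d_{i_\ell}).\end{aligned}$$
By (13), every term of (10) is zero. Constraints (8) and (9) now give
$$x_s^Tw>\tau_k\ \Rightarrow\ \alpha_{ks}>0\ \Rightarrow\ y_{ks}=0\ \Rightarrow\ m_{ks}=0,$$
$$x_s^Tw<\tau_k\ \Rightarrow\ \beta_{ks}>0\ \Rightarrow\ y_{ks}=1\ \Rightarrow\ m_{ks}=\gamma_k.$$
Moreover, $0\le\mu^T(b-Aw)\le H\mu^T(b-Av)=0$. Lemma 2 shows that $w\in W_{SSD}$.

Conversely, let $w\in W_{SSD}$, and take the quantities of Lemma 2, including $i_1,\dots,i_K$. Consider the affine functions $(x_s-x_{i_k})^Tv$ and $b_j-a_j^Tv$. For each such function $f$, require
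$$f(v)\ge\epsilon,\qquad f(v)=0,\qquad\text{or}\qquad f(v)\le-\epsilon,$$
according as $f(w)$ is positive, zero, or negative. These conditions define a polytope $Y\subseteq W$, which is nonempty for all small $\epsilon$. There are finitely many lists $(i_k)$ and sign patterns, so one $\epsilon$ serves for every $w$.

Choose a vertex $v$ of $Y$ and put $t_k=x_{i_k}^Tv$. These are the first $K$ equations of (11). The vertex is determined by $K$ linearly independent binding constraints of $Y$. Each has the form (11), and sorting them by $i_\ell$ completes the code. The $2K$ equations determine $(v,t)\in\Re^{2K}$ uniquely, so their matrix is nonsingular.

Let $\alpha_{ks}$ and $\beta_{ks}$ be the positive and negative parts of $x_s^Tv-t_k$. Set $y_{ks}$ to $0$, $1/2$, or $1$ according as this number is positive, zero, or negative. The same portfolio constraints bind at $v$ and $w$, so $\Gamma=0$. Up to signs, the matrix of (12) is the transpose of that of (11). Thus (12) has a solution $\lambda$, and the identity for $\Gamma$ yields (13).

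Finally, $H$ can be chosen independently of $w$. Constraint (8) holds for large $H$ because $W$ is bounded, the signs at $v$ and $w$ agree, and the nonzero values at $v$ have modulus at least $\epsilon$. Constraint (9) holds if $H\ge2/p_*$. For (14), the right-hand sides of (12) are uniformly bounded, since $A^T\mu$ is a convex combination of the $x_s$. Only finitely many nonsingular matrices occur, so $\lambda$ is uniformly bounded. The numbers $t_k$ and $\phi_i(v)$ are bounded because $v\in W$. □

**Theorem 5.** *If $S>N$, then $W_{SSD}$ is the projection onto $w$ of a mixed-binary linear system of size $O(N(S+M))$ with at most*
$$(N+1)\log\frac{S(S+M)}{N+1}+8(N+1)$$
*binary variables.*

*Proof.* Select the two sorted lists of a code by Lemma 3(b). Select each of the last $K$ pairs $(k_\ell,\sigma_\ell)$ by Lemma 3(a). Since $\lceil\log(3K+3)\rceil\le\log K+4$, the number of binary variables is at most
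$$K\log\frac SK+2K+K\log\frac{S+M}K+2K+K(\log K+4),$$
which is the stated bound.

Every code-dependent term in Lemma 4 can be written with the selected indicators. For example, if $\theta_{\ell i}$ indicates $i_\ell=i$, then
$$\phi_{i_\ell}(v)=\sum_i\theta_{\ell i}\phi_i(v),\qquad \sum_\ell\lambda_\ell c_{i_\ell}=\sum_i\Big(\sum_\ell\theta_{\ell i}\lambda_\ell\Big)c_i.$$
The only nonlinear terms are $O(K(S+M)+K^2)$ products of an indicator $\theta$ and a quantity $\xi$ bounded in (14). Each is represented exactly by a variable $\zeta$ with $|\zeta|\le H\theta$ and $|\xi-\zeta|\le H(1-\theta)$.

Introduce one auxiliary variable for each of the expressions $\phi_i(v)$, $\phi_i(w)$, $\sum_ky_{ks}$, and $\sum_\ell\theta_{\ell i}\lambda_\ell$. Each entry of the return matrix and of $A$ then appears a bounded number of times. As $K\le S$, the total size is $O(K(S+M))$. □

A market without a risk-free asset is covered by taking $x_0=1$ and imposing $w_0=0$.

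Strictly increasing utilities, which correspond to $m>0$ in Definition 1, require only the additional constraints $m_s\ge\epsilon'$ for a small $\epsilon'>0$. Indeed, the admissible vectors $m$ depend on $w$ only through its weak ranking of states and its binding constraints, so a uniform $\epsilon'$ exists. In Lemma 2, choose a basic representation that maximizes the coefficient of $T=\{1,\dots,S\}$. It uses at most $K$ sets, and that coefficient is at least the original $\min_sm_s$.

## 3. Computational Issues

### 3.1. Choosing the Constants $\epsilon$ and $H$

For rational data, the system can be written down in polynomial time without solving auxiliary programs. Rescale so that the entries of the $x_s$, $A$, and $b$ are integers of modulus at most $B$. Then one may take
$$\Delta\equiv(2K)!\,(2B)^{2K},\qquad \epsilon=1/\Delta,\qquad H=2KB\Delta^2/p_*.$$

To check this, treat $\epsilon\in[0,1]$ as a variable in the definition of $Y$ and maximize it. The maximum is positive and is attained at a vertex, so it is at least $1/\Delta$ by Cramer's rule.

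The same rule bounds the coordinates of points of $W$ by $\Delta$. Hence $|\phi_i|\le2KB\Delta$ on $W$ and $|x_s^Tw-\tau_k|\le2KB\Delta\le H\epsilon$, which gives (8). Clearly $H\ge2/p_*$. The right-hand sides of (12) have modulus at most $KSB$, so Cramer's rule gives $|\lambda_\ell|\le KS\Delta$. This is at most $H$ because $1/p_*\ge S$.

These constants have polynomially many digits, but they are far too extreme for floating-point work. By Lemma 4, any other positive constants still produce only efficient portfolios, although some may be missed.

### 3.2. Bounding the Number of Integer Variables from Below

A *mixed-integer convex formulation* of a set expresses it as a projection of the points of a convex set at which certain coordinates are integers. The midpoint lemma of Lubin et al. (2022) states that if a set contains $J$ points whose pairwise midpoints lie outside it, then every such formulation has at least $\log J$ integer variables. The reason is that two feasible points whose integer coordinates agree modulo two have a feasible midpoint. We construct a market with many such portfolios.

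Fix positive integers $n,q,L$. Let $g_c$ ($c=1,\dots,q$) and $h_{ia}$ ($i=1,\dots,n$; $a=1,\dots,q$) be distinct elements of $\{1,3,9,\dots\}$, with every $h$ larger than every $g$. Uniqueness of ternary expansions gives, for numbers from these two families,
$$h+h'+2g''=2h''+g+g'\ \Longrightarrow\ h=h'=h''\ \text{ and }\ g=g'=g''.\tag{15}$$
Let $Z\subset\Re^n$ consist of the vectors with coordinates $h_{\pi(j)a_j}-g_{c_j}$, $j=1,\dots,n$, where $\pi$ is a permutation and $a_j,c_j\in\{1,\dots,q\}$. These vectors are positive, and there are $n!\,q^{2n}$ of them. Put
$$\delta=\frac1{3n^2},\quad \kappa=n+1-\delta,\quad \rho=\frac{\delta}{2n+2},\quad \eta=\frac1{8n^2\max h_{ia}},\quad \Lambda=\frac{4q}{\eta\delta\rho}.$$

Returns will be affine functions $R_s(z)$ of $z=(z^0,\dots,z^{L-1})\in\Re^{Ln}$. Let $z^L$ denote a fixed element of $Z$. There are $L$ layers of $4nq+1$ states. A state in layer $\ell=1,\dots,L$ has return $O_\ell+\Lambda^\ell e$, where $O_\ell$ is a constant and $e$ is given in the table.

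| States in layer $\ell$ | Value of $e$ |
|---|---|
| One anchor | $\eta\kappa\sum_i z_i^{\ell-1}$ |
| A fixed pair for each $(i,a)$ | $h_{ia}\pm\eta n^2z_i^{\ell-1}$ |
| A moving pair for each $(j,c)$ | $z_j^\ell+g_c\pm\eta\sum_i z_i^{\ell-1}$ |

Call $h_{ia}$ and $z_j^\ell+g_c$ the *centers* of the pairs. At points of $Z^L$ and at their midpoints, the centers are multiples of $1/2$ and are at least one. All terms containing $\eta$ lie strictly between $0$ and $1/4$. Therefore the anchor is the unique worst state of its layer, and states with different centers are strictly ordered by their centers.

Choose a simplex $\Sigma\subset\Re^{Ln}$ containing $Z^L$ in its interior. Choose the $O_\ell$ so that, throughout $\Sigma$, all returns exceed one and each layer lies strictly above the preceding one. The returns at the vertices of $\Sigma$ define $Ln+1$ risky assets. Take $x_0=1$, equal probabilities, and the unit simplex as $W$. Any
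$$N\ge Ln+1,\qquad S\ge L(4nq+1)\tag{16}$$
can be reached by duplicating assets and by adding states in which all risky assets pay a common amount above all previous returns.

For $z$ in the interior of $\Sigma$, let $w(z)$ be the portfolio given by its barycentric coordinates. The risk-free asset pays least in every state. Hence, for $m\ge0$, the portfolio $w(z)$ maximizes $\sum_sm_sx_s^Tw$ over $W$ exactly when the affine function $\sum_sm_sR_s$ has zero gradient.

To write out this condition, define the *drop* of a pair as $m$ at its lower state minus $m$ at its upper state. In layer $\ell$, we use the following notation.

- $m^\ell$ is the value of $m$ at the anchor.
- $F_i^\ell$ is the total drop of the fixed pairs $(i,\cdot)$.
- $V^\ell$ is the total drop of all moving pairs.
- $E_i^\ell$ is $(\eta\Lambda)^{-1}$ times the sum of $m$ over the $2q$ states of the moving pairs $(i,\cdot)$ in layer $\ell-1$, with $E_i^1=0$.

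Differentiating with respect to $z_i^{\ell-1}$ gives
$$n^2F_i^\ell+V^\ell=\kappa m^\ell+E_i^\ell,\qquad i=1,\dots,n,\quad \ell=1,\dots,L.\tag{17}$$
Thus $w(z)$ is efficient if and only if some nonzero $m\ge0$ satisfies (4) and (17).

**Lemma 6.** *For every $z\in Z^L$, the portfolio $w(z)$ is efficient, with a strictly positive $m$.*

*Proof.* We construct $m$ layer by layer, with $m^\ell=\rho^\ell$ and all values in layer $\ell$ lying in $[\rho^{\ell+1},\rho^\ell]$. Once the preceding layers are defined,
$$0\le E_i^\ell\le\frac{2q\rho^{\ell-1}}{\eta\Lambda}=\frac{\delta\rho^\ell}2.$$
Let $\bar E$ be the average of the $E_i^\ell$ over $i$, and set
$$V=\frac{\kappa\rho^\ell+\bar E}{n+1},\qquad F_i=\frac{\kappa\rho^\ell+E_i^\ell-V}{n^2}.$$
Then $\sum_iF_i=V\le\rho^\ell-\rho^{\ell+1}$. Also $F_i\ge0$, since $\kappa\ge1$.

Write $z_j^\ell=h_{\pi(j)a_j}-g_{c_j}$. The center $h_{\pi(j)a_j}$ belongs to one fixed pair and, by (15), to exactly one moving pair. On this layer, let $m$ be the nonincreasing step function of $e$ that starts at $\rho^\ell$ and falls by $F_{\pi(j)}$ at $h_{\pi(j)a_j}$, for each $j$. Then $F_i^\ell=F_i$ and $V^\ell=V$, so (17) holds. The values remain in the required interval, so (4) also holds across layers. Give any added states the value $\rho^{L+1}$. □

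**Lemma 7.** *If $z,\tilde z\in Z^L$ are distinct and $z^0=\tilde z^0$, then the midpoint of $w(z)$ and $w(\tilde z)$ is not efficient.*

*Proof.* The midpoint is $w((z+\tilde z)/2)$. Suppose a nonzero $m\ge0$ satisfies (4) and (17) there. Within a layer $\ell$, let $D(y)$ be the largest minus the smallest value of $m$ among the states with center $y$. Every pair with that center has a drop between zero and $D(y)$, and (4) gives $\sum_yD(y)\le m^\ell$. Averaging (17) over $i$ yields
$$n\sum_iF_i^\ell+V^\ell\ge\kappa m^\ell.\tag{18}$$

We first show that every $m^\ell$ is positive. The first anchor is the unique worst state, so $m^1>0$. Suppose $m^\ell>0$ and $\ell<L$. Since $\sum_iF_i^\ell\le m^\ell$ and $\kappa>n$, inequality (18) gives $V^\ell>0$. Consequently some $E_i^{\ell+1}$ is positive. By (17), $m$ cannot vanish on all of layer $\ell+1$, so $m^{\ell+1}>0$.

Now choose $\ell\ge1$ and $j$ with $z_j^\ell\ne\tilde z_j^\ell$. Put $i^*=\pi(j)$, where $\pi$ is the permutation defining $z^\ell$. A moving center in this layer has the form
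$$\tfrac12(h-g)+\tfrac12(h'-g')+g''.$$
By (15), it equals a fixed center $h''$ only if $h=h'=h''$ and $g=g'=g''$. Hence each fixed center carries at most one moving pair, and the centers $h_{i^*a}$ carry none. Any other center carries at most $n$ moving pairs, because the $g_c$ are distinct. It follows that
$$V^\ell\le nm^\ell,\qquad n\sum_iF_i^\ell+V^\ell\le(n+1)\sum_yD(y)-F_{i^*}^\ell\le(n+1)m^\ell-F_{i^*}^\ell.$$
The first bound and (17) give $n^2F_{i^*}^\ell\ge(1-\delta)m^\ell\ge\frac23m^\ell$. The second bound and (18) give $n^2F_{i^*}^\ell\le n^2\delta m^\ell=\frac13m^\ell$. This contradicts $m^\ell>0$. □

**Theorem 8.** *Let $N\ge2$ and $S\ge5N$. There is a market with $N$ risky assets, $S$ equally likely states, and $W$ equal to the unit simplex, for which every mixed-integer convex formulation of $W_{SSD}$ has at least*
$$N\log(S^2/N)-N\log\log S-14N-4\log S$$
*integer variables. The same holds if Definition 1 requires $m>0$.*

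*Proof.* Fix $z^0\in Z$. Under either definition, Lemmas 6 and 7 and the midpoint lemma give the lower bound
$$(L-1)\log(n!\,q^{2n})\ge(L-1)\,n\log(nq^2/3),\tag{19}$$
where we used $n!\ge(n/3)^n$. Choose
$$n=\Big\lceil\frac{N-1}{\log S}\Big\rceil,\qquad L=\Big\lfloor\frac{N-1}n\Big\rfloor,\qquad q=\Big\lfloor\frac S{5N}\Big\rfloor.$$
These are positive integers satisfying (16), and $(L-1)n\ge N-2n$. Since $n\ge N/(2\log S)$ and $q\ge S/(10N)$,
$$\log(nq^2/3)\ge\omega\equiv\log(S^2/N)-\log\log S-10.$$
The claimed bound is $N\omega-4N-4\log S$, so we may assume $\omega>0$. Using $\omega\le2\log S$ and $n\log S\le N+\log S$, we find that (19) is at least
$$(N-2n)\omega\ge N\omega-4N-4\log S.\qquad\square$$

The unit simplex takes $N+3$ inequalities, and redundant ones may be added. Hence, over the range $S\ge5N$ and $N+3\le M\le S$, the ratio of the bounds in Theorems 5 and 8 tends to one uniformly as $N\to\infty$. For a fixed $N\ge3$, taking $n=1$ and $L=N-1$ on the left of (19) gives $2(N-2)\log\lfloor S/(5N)\rfloor$. Logarithmic growth in $S$ is therefore unavoidable in that case as well.

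### 3.3. Bounding the Size from Below

The next result uses irrational data. Right-hand sides are counted as coefficients.

**Proposition 9.** *Let $S>N\ge4$ and $M\ge N+3$. There is a market with these dimensions and equally likely states for which every mixed-integer linear formulation of $W_{SSD}$ has at least $(N-2)(S+M)/3$ nonzero coefficients.*

*Proof.* Put $J=S+M-N-4$. Then $J\ge\max\{S-1,M-3\}\ge(S+M)/3$. Let $\Phi$ be the face of the unit simplex spanned by assets $1,\dots,N-1$. In its relative interior, choose an $(N-2)$-dimensional polytope $Q$ with $J$ facets. Write the facet inequalities as $f_j^Tw\ge0$, where $f_j$ is supported on these assets and has entries in $(-1,1)$. After a small perturbation, these $J(N-1)$ entries are algebraically independent over the rationals.

Let $W$ be the unit simplex with the $M-N-3$ additional constraints $f_j^Tw\ge0$, $j\ge S$. Take $x_0=1$, and let every risky asset pay 2 in state 1. In state $s\ge2$, asset $i\le N-1$ pays $2+f_{s-1,i}$ and asset $N$ pays 3.

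We claim that $W_{SSD}\cap\Phi=Q$. Every point of $Q$ is efficient with $m$ concentrated on state 1. Conversely, holding only asset $N$ is admissible. It matches each portfolio in $\Phi$ in state 1 and beats it in all other states. An efficient $w\in\Phi$ must therefore have $m$ concentrated on state 1. By (4), this is a worst state for $w$, so $w\in Q$.

Let $\mathbb F$ be the field generated by the coefficients of a formulation. Fixing the integer variables, projecting, and intersecting with $\Phi$ expresses $Q$ as a union of polytopes defined over $\mathbb F$. Each vertex of $Q$ is a vertex of one of them, so its coordinates lie in $\mathbb F$. The vertices of a facet determine $f_j$ up to scale through linear equations. Thus $\mathbb F$ contains the $J(N-2)$ algebraically independent ratios $f_{ji}/f_{j1}$, $i=2,\dots,N-1$. It needs at least that many generators. □

## 4. Conclusions

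When states outnumber risky assets, the SSD-efficient set has an exact description of linear size with $O(\log(S+M))$ binary variables per asset. Any optimization over this set can use Theorem 5 in place of the pairwise ranking constraints. In the parameter ranges stated above, neither the leading term of the number of integer variables nor the order of the size can be improved in the worst case.

These results concern the dimensions of formulations, and we make no claim about solver running times. Moderate data-dependent values of $\epsilon$ and $H$ would be the natural next step toward applications. It also remains open whether the term $N\log\log S$ in Theorem 8 can be removed.
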